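# A Short Proof of the Lifting Theorem for Knapsack Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knapsack cover inequalities are valid inequalities for the 0-1 knapsack polytope. Letchford and Souli strengthened them with a lifting function that is superadditive, lies between the mixed-integer rounding function and the exact lifting function, and gives all coefficients in $O(n\log n)$ time. We give a short, self-contained proof of these facts. The idea is to work with the generalised inverse of the lifting function, which has a one-line formula. Superadditivity then follows without any case analysis.

**Keywords:** knapsack problems; sequence-independent lifting; superadditive functions; polyhedral combinatorics

## 1 Introduction

Let $N=\{1,\dots,n\}$, let $a\in\mathbb Z_+^n$, and let $d$ be a positive integer. The associated *knapsack polytope*, in covering form, is

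$$P=\operatorname{conv}\Big\{x\in\{0,1\}^n:\sum_{i\in N}a_ix_i\ge d\Big\}.$$

Its valid inequalities include the *knapsack cover* inequalities of Carr *et al.* [2]. Letchford and Souli [5] lifted these with a piecewise-linear function $h$. Their main result (Propositions 2–4 of [5]) gives a formula for $h$, compares it with two other lifting functions, and shows that it is superadditive.

We prove this result again, together with the validity of the lifted inequalities and the bounds on running time. Instead of evaluating $h(r)$, we ask how large $r$ must be for $h(r)$ to reach a given level $t$. The answer can be read off from the definition of $h$, and it is visibly subadditive in $t$. Each part of the result then takes a few lines. No external theorem is used.

Section 2 reviews earlier work and states the theorem, Section 3 proves it, and Section 4 compares the proof with the original one.

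## 2 Literature Review

We cover knapsack cover inequalities in Subsection 2.1, their lifting in Subsection 2.2, and earlier proofs of superadditivity in Subsection 2.3.

### 2.1 Knapsack cover inequalities

Fix $S\subseteq N$ such that $\delta=d-\sum_{i\in S}a_i$ is positive. (In [5], $\delta$ is called $d^-$.) Put $L=\{i\in N\setminus S:a_i>\delta\}$ and $R=N\setminus(S\cup L)$. The knapsack cover inequality [2] for $S$ is

$$\sum_{i\in R}a_ix_i+\delta\sum_{i\in L}x_i\ge\delta .$$

As in [5], we assume that $L\ne\emptyset$. Otherwise the inequality follows from the knapsack constraint and the bounds $x_i\le1$. We write $m=|L|$ and $a^+=\max_{i\in L}a_i$.

### 2.2 Lifting

To *lift* the inequality is to find coefficients $\gamma_i$ for which

$$\sum_{i\in R}a_ix_i+\delta\sum_{i\in L}x_i\ \ge\ \delta+\sum_{i\in S}\gamma_i(1-x_i)\tag{1}$$

is valid for $P$. Three functions of $r\ge0$ are considered in [5]. The first is the *exact* lifting function

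$$g(r)=\min\Big\{\sum_{i\in R}a_ix_i+\delta\sum_{i\in L}x_i:\ \sum_{i\in L\cup R}a_ix_i\ge\delta+r,\ x\in\{0,1\}^{L\cup R}\Big\}-\delta,$$

which we take to be $+\infty$ when the problem is infeasible. The second replaces the contribution of $R$ with a continuous variable:

$$h(r)=\min\Big\{y+\delta\sum_{i\in L}x_i:\ y+\sum_{i\in L}a_ix_i\ge\delta+r,\ x\in\{0,1\}^{L},\ y\ge0\Big\}-\delta.\tag{2}$$

The third comes from the *mixed-integer rounding* function [8]

$$F_\beta(u)=\lfloor u\rfloor+\frac{\max\{0,\phi(u)-\phi(\beta)\}}{1-\phi(\beta)},$$

where $\phi$ denotes the fractional part. It is $f(r)=\delta F_\beta(r/a^+)$, with $\beta=-\delta/a^+$. Since $\phi(\beta)=1-\delta/a^+$, this says that

$$f(qa^++\rho)=q\delta+\max\{0,\ \rho-(a^+-\delta)\}\qquad(q\in\mathbb Z_+,\ 0\le\rho<a^+).\tag{3}$$

We collect the main results of [5] in one statement.

**Theorem 1 (Letchford and Souli)** *Suppose that $\delta>0$ and $L\neq\emptyset$. For $0\le k\le m$, let $A(k)$ be the sum of the $k$ largest $a_i$ with $i\in L$. Then the following hold.*

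*(i) For all $r\ge0$,*

$$h(r)=\begin{cases}k\delta&\text{if }A(k)\le r<A(k+1)-\delta,\quad 0\le k<m,\\ r-A(k)+k\delta&\text{if }A(k)-\delta\le r<A(k),\quad 1\le k<m,\\ r-A(m)+m\delta&\text{if }r\ge A(m)-\delta.\end{cases}$$

*(ii) For all $r\ge0$, we have $f(r)\le h(r)\le g(r)$.*

*(iii) The function $h$ is superadditive: $h(r)+h(s)\le h(r+s)$ for all $r,s\ge0$.*

*(iv) Inequality (1) is valid for $P$ with $\gamma_i=h(a_i)$, and also with $\gamma_i=f(a_i)$. These coefficients can be computed in $O(n\log n)$ and $O(n)$ arithmetic operations, respectively.*

In the accepted manuscript of [5], the sloping pieces in (i) are printed as $r-(A(k)-\delta)$, in our notation. We have restored the missing term $(k-1)\delta$, which both the definition of $h$ and the worked example in [5] require.

### 2.3 Superadditivity

The use of superadditive functions in lifting is due to Wolsey [11], and was developed by Gu *et al.* [4]. Functions of the shape in (i) were already used to lift flow cover inequalities [3, 4] and inequalities for knapsack sets with one continuous variable [7]. Atamtürk [1] gives a survey.

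The proof of (iii) in [5] starts from the piecewise formula. It takes a supposed counter-example and moves its two arguments along the flat and sloping pieces until both are breakpoints. It then applies the inequality $A(k+\ell)\le A(k)+A(\ell)$. Recent proofs for related functions also start from a piecewise formula and divide into cases; see [10, Appendix B] and [6, Proposition 3.2].

Our proof keeps a version of the inequality on $A$. It also uses the known principle that inverting a monotone subadditive function gives a superadditive one (see, e.g., [9]). We are not aware of an earlier application of this principle to $h$. The descriptions of [3, 4, 7, 9] are from memory, and no proof below depends on them.

## 3 Proof of the Theorem

We invert $h$ in Subsection 3.1. Parts (i) and (ii) are proved in Subsection 3.2, and parts (iii) and (iv) in Subsection 3.3.

### 3.1 Inverting the lifting function

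Call $e(T)=\sum_{i\in T}(a_i-\delta)$ the *excess* of a set $T\subseteq L$. For integers $k\ge0$ and reals $t\ge0$, define

$$E(k)=\max\{e(T):T\subseteq L,\ |T|\le k\},\qquad w(t)=t+E\big(\lceil t/\delta\rceil\big).$$

**Lemma 1** *The function $w$ is increasing, and $w(t+u)\le w(t)+w(u)$ for all $t,u\ge0$.*

**Proof.** Clearly $E$ is non-decreasing. It is subadditive, because a set of size at most $k+\ell$ splits into two sets of sizes at most $k$ and $\ell$. The map $t\mapsto\lceil t/\delta\rceil$ is also non-decreasing and subadditive. Hence so is the composition, and adding $t$ gives the claim. □

**Lemma 2** *For all $r,t\ge0$, we have $h(r)\ge t$ if and only if $r\ge w(t)$.*

**Proof.** In (2), let $T=\{i\in L:x_i=1\}$. The best choice of $y$ is $\max\{0,\ \delta+r-\sum_{i\in T}a_i\}$, so

$$h(r)=\min_{T\subseteq L}\ \max\big\{(|T|-1)\delta,\ r-e(T)\big\}.$$

Thus $h(r)\ge t$ if and only if $r\ge t+e(T)$ for every $T$ with $(|T|-1)\delta<t$. These are exactly the sets with $|T|\le\lceil t/\delta\rceil$. □

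Taking first $t=0$ and then $t=h(r)$ in Lemma 2, we obtain

$$h(r)\ge0\quad\text{and}\quad w(h(r))\le r.\tag{4}$$

So $h(r)$ is the largest $t\ge0$ with $w(t)\le r$.

**Example 1** (Example 4 of [5]): Take $a=(3,3,3,7,8,9,17)$, $d=23$ and $S=\{7\}$. Then $\delta=6$, and the members of $L=\{4,5,6\}$ have excesses 1, 2 and 3. So $w(t)$ equals $t+3$ on $(0,6]$, $t+5$ on $(6,12]$, and $t+6$ thereafter. Since $w(12)=17$, we have $h(17)=12$. □

### 3.2 The formula and the bounds

For $k\le m$, we have $A(k)=k\delta+E(k)=w(k\delta)$. We use this identity to define $A(k)$ for $k>m$ as well. The sequence $A(k)$ then increases from 0 to infinity.

**Proposition 1** *If $k\in\mathbb Z_+$ and $A(k)\le r<A(k+1)$, then*

$$h(r)=\max\{k\delta,\ r-E(k+1)\}.$$

**Proof.** The condition $w(t)\le r$ holds for $t=k\delta$ and fails for $t\ge(k+1)\delta$. Strictly between these values it reads $t\le r-E(k+1)$, and this bound is less than $(k+1)\delta$. □

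The second term attains the maximum exactly when $r\ge A(k+1)-\delta$. For $k\ge m$ it always does, and it equals $r-E(m)$. Substituting $E(j)=A(j)-j\delta$ gives part (i).

**Proposition 2** *For all $r\ge0$, we have $f(r)\le h(r)\le g(r)$.*

**Proof.** Setting $y=\sum_{i\in R}a_ix_i$ turns any feasible solution of the problem defining $g(r)$ into a feasible solution of (2) with the same cost. Hence $h(r)\le g(r)$.

Now write $r=qa^++\rho$ as in (3), and note that $a^+=A(1)=w(\delta)$. By (3) and Proposition 1 with $k=0$, we have $f(r)=q\delta+h(\rho)$. Lemma 1 and (4) give

$$w(f(r))\le q\,w(\delta)+w(h(\rho))\le qa^++\rho=r.$$

By Lemma 2, $h(r)\ge f(r)$. □

### 3.3 Superadditivity and validity

The next proof uses only Subsection 3.1.

**Proposition 3** *For all $r,s\ge0$, we have $h(r)+h(s)\le h(r+s)$.*

**Proof.** By Lemma 1 and (4),

$$w\big(h(r)+h(s)\big)\le w(h(r))+w(h(s))\le r+s.$$

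Now apply Lemma 2. □

It remains to prove part (iv). The validity argument is Wolsey's [11], written out for completeness.

**Proposition 4** *Inequality (1) is valid for $P$ with $\gamma_i=h(a_i)$, and also with $\gamma_i=f(a_i)$. These coefficients can be computed in $O(n\log n)$ and $O(n)$ arithmetic operations, respectively.*

**Proof.** Let $x\in\{0,1\}^n$ satisfy $\sum_{i\in N}a_ix_i\ge d$, and put $r=\sum_{i\in S}a_i(1-x_i)$. Then $\sum_{i\in L\cup R}a_ix_i\ge\delta+r$. By the definition of $g$, Propositions 2 and 3, and $h(0)\ge0$,

$$\sum_{i\in R}a_ix_i+\delta\sum_{i\in L}x_i-\delta\ \ge\ g(r)\ \ge\ h(r)\ \ge\ \sum_{i\in S}h(a_i)(1-x_i)\ \ge\ \sum_{i\in S}f(a_i)(1-x_i).$$

This proves validity in both cases.

One sort of the weights in $L$ gives $A(0),\dots,A(m)$. Each $h(a_i)$ is then found from part (i) by binary search. Once $a^+$ is known, each $f(a_i)$ is found from (3) with one integer division and a constant number of further operations. □

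This completes the proof of Theorem 1.

**Example 1 (cont.):** Here $f(17)=11$, whereas $h(17)=12$. With $\gamma_7=12$, inequality (1) simplifies to

$$x_1+x_2+x_3+2(x_4+x_5+x_6)+4x_7\ge6.$$

It is tight for the feasible sets $\{4,7\}$, $\{5,7\}$, $\{6,7\}$, $\{4,5,6\}$, $\{1,2,7\}$, $\{1,3,7\}$ and $\{2,3,7\}$, whose incidence vectors are linearly independent. It is not tight for $N$. It therefore defines a facet of $P$, as reported in [5]. □

## 4 Concluding Remarks

Compared with [5], the proof dispenses with the greedy solution of the mixed 0-1 problem (2), the piece-by-piece comparison of $f$ and $h$, and the reduction of a counter-example to breakpoints. Lemma 2 replaces all three. Inversion turns the flat pieces of $h$ into jumps, and a single ceiling describes all of those jumps. In particular, superadditivity no longer depends on sorting the weights or on the piecewise formula.

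It would be worth examining whether inversion also shortens the proofs for the cover lifting functions in [4, 10], which we have not treated here.

## References

[1] A. Atamtürk (2005) Cover and pack inequalities for (mixed) integer programming. *Ann. Oper. Res.*, 139, 21–38.

[2] R.D. Carr, L.K. Fleischer, V.J. Leung & C.A. Phillips (2000) Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA XI*, pp. 106–115.

[3] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (1999) Lifted flow cover inequalities for mixed 0-1 integer programs. *Math. Program.*, 85, 439–467.

[4] Z. Gu, G.L. Nemhauser & M.W.P. Savelsbergh (2000) Sequence-independent lifting in mixed integer programming. *J. Comb. Optim.*, 4, 109–129.

[5] A.N. Letchford & G. Souli (2020) Lifting the knapsack cover inequalities for the knapsack polytope. *Oper. Res. Lett.*, 48, 607–611.

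[6] K. Li, Y.-R. Wang, W.-K. Chen & Y.-H. Dai (2026) On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358.

[7] H. Marchand & L.A. Wolsey (1999) The 0-1 knapsack problem with a single continuous variable. *Math. Program.*, 85, 15–33.

[8] G.L. Nemhauser & L.A. Wolsey (1990) A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Math. Program.*, 46, 379–390.

[9] L.P. Østerdal (2006) Subadditive functions and their (pseudo-)inverses. *J. Math. Anal. Appl.*, 317, 724–731.

[10] S. Prasad, E. Vitercik, M.-F. Balcan & T. Sandholm (2024) New sequence-independent lifting techniques for cutting planes and when they induce facets. arXiv:2401.13773.

[11] L.A. Wolsey (1977) Valid inequalities and superadditivity for 0-1 integer programs. *Math. Oper. Res.*, 2, 66–77.
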